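\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\val}{\mathbf{m}}
\newcommand{\MHT}{\mathrm{MHT}}
\newcommand{\MEL}{\mathrm{MEL}}
\newcommand{\nx}{{\circ}}
\newcommand{\pv}{{\bullet}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}
\newcommand{\Q}{\mathbin{\mathsf{Q}}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\out}{\mathit{out}}
\newcommand{\cm}{\models_{c}}

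\title{Reducing Metric Temporal Formulas with Arbitrary Intervals\\
to Logic Programs of Worst-Case Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric equilibrium logic adds deadlines and durations to temporal Answer Set
Programming. Di\'eguez, Hahn, Schaub and St\'ephan recently reduced its
formulas to logic programs whose rules relate two consecutive states. Their
reduction assumes finite traces, strictly increasing time, and intervals
$[0..n]$ on the binary metric operators. It spends $\Theta(n^2)$ auxiliary
atoms on each such operator.

We give a reduction to the same rule format for arbitrary intervals and
non-decreasing time. It also covers infinite traces, provided that the usual
fulfilment rules are admitted. An operator with interval $[a..b]$ costs
$O(\frac{b+1}{b-a+1}\log(b-a+2))$ atoms and rules, which is $O(\log n)$ for
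$[0..n]$. A further $O(N)$ rules are shared by all operators, where $N$ is
their largest finite endpoint. For every list of intervals, we show that both
the number of atoms and the size are optimal for this format in the worst case,
up to constant factors. The lower bounds hold even for reductions that only
preserve equilibrium models on finite traces with strictly increasing time.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A description of a dynamic system usually has to say when things happen as well
as in which order. It also has to express defaults such as inertia.
\emph{Metric Equilibrium Logic} (MEL; \citealp{becker24}) meets both needs. It
combines interval-constrained temporal operators with Equilibrium
Logic~\citep{pearce97}, the logical basis of Answer Set Programming (ASP). Its
models are the minimal models of a monotonic logic, the \emph{Metric logic of
Here-and-There} (MHT). For instance, with time counted in milliseconds, the
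formula
\begin{equation}\label{ex:elevator}
 \Box(\mathit{press}\to \mathit{moving}\U_{[2000..3000]}\mathit{arrives})
\end{equation}
says that an elevator arrives between two and three seconds after each request,
and moves in the meantime. The example is adapted from \citet{dieguez26}.

The usual route from such a logic to a solver goes through a normal form made
of rules. For the non-metric case, reductions in the style of
\citet{tseitin68} were given by \citet{cabalar10} for infinite traces and by
\citet{cabalar18} for finite ones; see also \citet{aguado23}. In the metric
case, \citet{becker26} reduce formulas with unary future operators to rules
whose literals still contain $\Box_I$ and $\Diamond_I$. They eliminate these
operators once a finite trace length has been fixed.

The closest work is that of \citet[Theorem~1]{dieguez26}. They obtain a single
program for all finite lengths, whose rules mention only the current and the
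previous state. Time must be strictly increasing, and binary metric operators
must carry intervals $[0..n]$. The extension to arbitrary intervals, as needed
for~\eqref{ex:elevator}, is left open. Their reduction unfolds each operator
over all remaining deadlines and all delays, which yields $(n+1)(n+2)/2$
formulas to be labelled. For $n=3000$, these are about $4.5$ million.

In this paper, we remove the restrictions on intervals and timing, and we
determine the worst-case cost of the reduction. We give the interval $[a..b]$
the weight $\frac{b+1}{b-a+1}\log_2(b-a+2)$, and $[a..\omega)$ the weight
$\log_2(a+2)$. Let $\|\varphi\|$ be the size of $\varphi$ when each binary
temporal operator is counted with the weight of its interval, and let $N$ be
the largest finite endpoint of these intervals. Theorem~\ref{thm:main} reduces
$\varphi$ to a program with $O(\|\varphi\|)$ atoms and size
$O(\|\varphi\|+N)$, with a bijection between MHT models. On infinite traces,
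the program is supplemented with the fulfilment rules of \citet{cabalar10}. For
the fragment of \citet{dieguez26}, the worst-case number of atoms drops from
order $N^2|\varphi|$ to order $|\varphi|\log N$, and the size drops to order
$N+|\varphi|\log N$. Theorem~\ref{thm:lower} shows that, for every list of
intervals, some formula with these intervals requires that many atoms and that
size in this rule format. This holds even if only equilibrium models on finite
traces with strictly increasing time are to be preserved.

Our construction builds on two known ideas. The first is that wide intervals
need little memory. It underlies the automata for metric interval temporal
logic~\citep{alur96,maler06}, the fragment with wide intervals of
\citet{roohi18}, and the hardware monitors of \citet{reinbacher14}. In
particular, \citet{pandya12} record first and last occurrences within time
blocks, as we do. These constructions, like the reductions to linear temporal
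logic of \citet{hustadt20}, rely on classical negation, which MHT lacks. The
second idea is to simulate classical negation by saturation~\citep{eiter95}.
\citet{bozzelli15} use it in hardness proofs for temporal equilibrium logic,
and the syntactic form we need is a variant of the translation of
\citet{friedman78}. We use saturation to run a binary-coded monitor in both
worlds of a trace, in such a way that every auxiliary atom is uniquely
determined. The lower bound on atoms combines saturation with a fooling set
argument~\citep{birget92}.

The paper is structured as follows. Section~\ref{sec:mht} recalls MHT and MEL,
and Section~\ref{sec:three} shows how to simulate classical negation.
Section~\ref{sec:translation} presents the reduction, and
Section~\ref{sec:optimality} proves its optimality.
Section~\ref{sec:conclusion} concludes. Proofs omitted from the text are given
in the appendices.

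\section{Metric Logic of Here-and-There}\label{sec:mht}

We follow \citet{becker24}. An \emph{interval} is a nonempty set of natural
numbers of the form $[a..b]$ or $[a..\omega)$. We use the same notation for
ranges of integers, where a round bracket excludes the endpoint. \emph{Metric
formulas} over an alphabet $\A$ are given by
\[
\varphi ::= p\mid\bot\mid\top\mid\varphi\otimes\varphi\mid
\pv_I\varphi\mid\varphi\Si_I\varphi\mid\varphi\Tr_I\varphi\mid
\nx_I\varphi\mid\varphi\U_I\varphi\mid\varphi\R_I\varphi ,
\]
where $p\in\A$, $\otimes\in\{\wedge,\vee,\to\}$ and $I$ is an interval. The
temporal operators are read \emph{previous}, \emph{since}, \emph{trigger},
\emph{next}, \emph{until} and \emph{release}. We omit the subscript
$[0..\omega)$, and call an operator \emph{metric} if it has any other
subscript. We write $\neg\varphi$ for $\varphi\to\bot$, define
$\leftrightarrow$ as usual, and let
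\[
\Diamond_I\varphi=\top\U_I\varphi,\quad
\Box_I\varphi=\bot\R_I\varphi,\quad
\blacksquare_I\varphi=\bot\Tr_I\varphi,\quad
\widehat{\nx}\varphi=\nx\top\to\nx\varphi,\quad
\mathsf{F}=\neg\nx\top .
\]
The number of distinct subformulas of $\varphi$ is denoted by $|\varphi|$.

\paragraph{Semantics.}
A \emph{timed HT-trace}, or just \emph{trace}, of length $\lambda$ with
$1\le\lambda\le\omega$ is a pair $\M=(\langle\bH,\bT\rangle,\tau)$. Here
$\bH=(H_k)_{k<\lambda}$ and $\bT=(T_k)_{k<\lambda}$ satisfy
$H_k\subseteq T_k\subseteq\A$, and $\tau:[0..\lambda)\to\mathbb{N}$ is
non-decreasing with $\tau(0)=0$. The \emph{delay} at step $k>0$ is
$\delta(k)=\tau(k)-\tau(k-1)$, and $\delta(0)=0$. The trace is \emph{total} if
$\bH=\bT$, and \emph{strict} if $\tau$ is strictly increasing.

\begin{definition}[MHT-satisfaction]\label{def:sat}
The constants, $\wedge$ and $\vee$ have their usual clauses. For $k<\lambda$:
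\begin{enumerate}
\item $\M,k\models p$ iff $p\in H_k$.
\item $\M,k\models\varphi\to\psi$ iff $\M',k\models\varphi$ implies
 $\M',k\models\psi$ for each $\M'\in\{\M,(\langle\bT,\bT\rangle,\tau)\}$.
\item $\M,k\models\pv_I\varphi$ iff $k>0$, $\delta(k)\in I$ and
 $\M,k-1\models\varphi$.
\item $\M,k\models\varphi\Si_I\psi$ iff there is $j\le k$ with
 $\tau(k)-\tau(j)\in I$ such that $\psi$ holds at $j$ and $\varphi$ holds
 throughout $(j..k]$.
\item $\M,k\models\varphi\Tr_I\psi$ iff, for each $j\le k$ with
 $\tau(k)-\tau(j)\in I$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in
 $(j..k]$.
\item $\M,k\models\nx_I\varphi$ iff $k+1<\lambda$, $\delta(k+1)\in I$ and
 $\M,k+1\models\varphi$.
\item $\M,k\models\varphi\U_I\psi$ iff there is $j\in[k..\lambda)$ with
 $\tau(j)-\tau(k)\in I$ such that $\psi$ holds at $j$ and $\varphi$ holds
 throughout $[k..j)$.
\item $\M,k\models\varphi\R_I\psi$ iff, for each $j\in[k..\lambda)$ with
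 $\tau(j)-\tau(k)\in I$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in
 $[k..j)$.
\end{enumerate}
\end{definition}

A trace is a \emph{model} of a theory $\Gamma$ if it satisfies each member of
$\Gamma$ at step $0$. We write $\MHT(\Gamma,\lambda)$ for the set of models of
length $\lambda$. Satisfaction is \emph{persistent}: $\M,k\models\varphi$
implies $(\langle\bT,\bT\rangle,\tau),k\models\varphi$~\citep{becker24}. The
\emph{projection} onto $\A$ of a trace over a larger alphabet intersects each
$H_k$ and $T_k$ with $\A$ and keeps $\tau$.

\paragraph{Metric Equilibrium Models.}
A total model $(\langle\bT,\bT\rangle,\tau)$ of $\Gamma$ is an
\emph{equilibrium model} if $\Gamma$ has no model
$(\langle\bH,\bT\rangle,\tau)$ with $\bH\ne\bT$. We write
$\MEL(\Gamma,\lambda)$ for the set of equilibrium models of length $\lambda$.

\section{Three-valued Semantics and Classical Negation}\label{sec:three}

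On total traces, all connectives behave classically, so we also call them
\emph{classical traces}. Each trace $\M=(\langle\bH,\bT\rangle,\tau)$ contains
two of them. We write $\bH,k\cm\varphi$ for
$(\langle\bH,\bH\rangle,\tau),k\models\varphi$, and similarly for $\bT$.

The \emph{value} $\val(k,\varphi)$ in $\M$ is $2$ if $\M,k\models\varphi$, it
is $0$ if $\bT,k\not\cm\varphi$, and it is $1$ otherwise. This is the
three-valued semantics of \citet[Section~3]{dieguez26}. Conjunction and
disjunction take the minimum and the maximum. The value of $\varphi\to\psi$ is
$2$ if $\val(k,\varphi)\le\val(k,\psi)$, and it is $\val(k,\psi)$ otherwise.
Hence $\M$ is a model of $\Box(\varphi\leftrightarrow\psi)$ iff $\varphi$ and
$\psi$ have the same value at all steps.

Classical truth in $\bT$ is expressed by double negation: $\neg\neg\varphi$ has
value $2$ if $\bT,k\cm\varphi$, and value $0$ otherwise. For classical truth in
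$\bH$, we use an atom $w$ of value $1$. Let $\varphi^w$ be obtained from
$\varphi$ by recursively replacing each implication $\alpha\to\beta$ with
$\alpha^w\to(\beta^w\vee w)$.

\begin{lemma}\label{lem:classical}
Let $\M=(\langle\bH,\bT\rangle,\tau)$ be a trace and $k$ one of its steps.
\begin{enumerate}
\item If $\varphi$ contains no implication, then $\M,k\models\varphi$ iff
 $\bH,k\cm\varphi$.
\item If $w$ has value $1$ at every step, then $\M,k\models\varphi^w$ iff
 $\bH,k\cm\varphi$, for every $\varphi$.
\end{enumerate}
\end{lemma}

\section{Translation into Metric Temporal Logic Programs}\label{sec:translation}

Our target is the rule format of \citet{dieguez26}. As in their translation
tables, we admit regular literals and $\pv_I\top$ in dynamic rules.

\begin{definition}[Rules and programs]\label{def:program}
A \emph{regular literal} is an atom or its negation. A \emph{temporal literal}
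is $\pv_I a$, or $\widehat{\pv}_I a=\pv_I\top\to\pv_I a$, or the negation of
one of these, where $a$ is an atom or $\top$. Let $r$ be an implication from a
conjunction of literals to a disjunction of literals, both possibly empty. Then
\begin{itemize}
\item $r$ is an \emph{initial rule}, if its literals are regular;
\item $\widehat{\nx}\Box r$ is a \emph{dynamic rule};
\item $\Box(\mathsf{F}\to r)$ is a \emph{final rule}, if its literals are
 regular.
\end{itemize}
A \emph{(metric temporal logic) program} is a finite set of such rules.
A \emph{fulfilment rule}~\citep{cabalar10} has the form $\Box(p\to\Diamond q)$
or $\Box(\Box p\to q)$, for atoms $p$ and $q$. The \emph{size} of a set of
rules is the number of rules plus the number of literal occurrences.
\end{definition}

Thus initial, dynamic and final rules impose $r$ at step $0$, at all steps
$k>0$, and at the last step if there is one, respectively.

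\begin{definition}[Weight]
The \emph{weight} of an interval is given by
\[
 \wt([a..b])=\frac{b+1}{b-a+1}\,\log_2(b-a+2),\qquad
 \wt([a..\omega))=\log_2(a+2).
\]
The \emph{weighted size} $\|\varphi\|$ is a sum over the distinct subformulas
of $\varphi$. A subformula $\alpha\Q_I\beta$ with
$\mathsf{Q}\in\{\mathsf{S},\mathsf{T},\mathsf{U},\mathsf{R}\}$ contributes
$\wt(I)$, and any other contributes $1$. We let $N_\varphi$ be the largest
finite endpoint on a binary temporal operator of $\varphi$, or $0$ if there is
none.
\end{definition}

The function $\log_2(h+1)/h$ decreases for $h\ge1$. So, if $n$ is the largest
finite endpoint of $I$, then
\begin{equation}\label{eq:weight}
 1\le\log_2(n+2)\le\wt(I)\le n+1 .
\end{equation}
The interval $[0..n]$ has weight $\log_2(n+2)$ and $[n..n]$ has weight $n+1$.
The interval in~\eqref{ex:elevator} has weight less than $30$.

\begin{theorem}[Reduction for arbitrary intervals]\label{thm:main}
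From every metric formula $\varphi$ over $\A$, one can construct a program
$\Pi_\varphi$ and a set $\Phi_\varphi$ of fulfilment rules, over $\A$ and fresh
atoms, such that:
\begin{enumerate}
\item for every finite $\lambda\ge1$, projection onto $\A$ is a bijection from
 $\MHT(\Pi_\varphi,\lambda)$ to $\MHT(\varphi,\lambda)$;
\item projection onto $\A$ is a bijection from
 $\MHT(\Pi_\varphi\cup\Phi_\varphi,\omega)$ to $\MHT(\varphi,\omega)$;
\item $\Pi_\varphi\cup\Phi_\varphi$ has $O(\|\varphi\|)$ atoms and size
 $O(\|\varphi\|+N_\varphi)$.
\end{enumerate}
Traces need not be strict, and the constants in the bounds are absolute.
\end{theorem}

By~\eqref{eq:weight}, the size is always $O((N_\varphi+1)|\varphi|)$. If each
bounded interval $[a..b]$ on a binary operator satisfies $b\ge2a$, as $[0..n]$
does, then there are only $O(|\varphi|\log(N_\varphi+2))$ atoms. The theorem
also yields strong equivalence modulo auxiliary atoms.

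\begin{corollary}\label{cor:strong}
For every theory $\Gamma$ over $\A$ and every finite $\lambda\ge1$, projection
onto $\A$ is a bijection from $\MEL(\Pi_\varphi\cup\Gamma,\lambda)$ to
$\MEL(\{\varphi\}\cup\Gamma,\lambda)$. The same holds for $\lambda=\omega$,
with $\Pi_\varphi\cup\Phi_\varphi$ in place of $\Pi_\varphi$.
\end{corollary}

Item~2 of the theorem would be false for programs alone.

\begin{proposition}\label{prop:fulfilment}
There is no program $\Pi$ such that $\MHT(\Diamond p,\omega)$ is the set of
projections of the members of $\MHT(\Pi,\omega)$.
\end{proposition}

We now describe the construction. Fix $\varphi$ and write $N=N_\varphi$.

\paragraph{Reading Delays.}
Rules see time only through interval tests. We convert these tests into binary
notation once, for the use of all operators. Let $L$ be least with $2^L>N$, and
take fresh \emph{delay atoms} $d_0,\dots,d_{L-1}$. For each $i<L$, the program
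$\Delta$ contains the initial rule $d_i\to\bot$ and the dynamic rules with
implications
\begin{align*}
 \pv_{J}\top&\to d_i
   &&\text{for } J=[j2^i..(j+1)2^i) \text{ with } j<2^{L-i}\text{ odd},\\
 \pv_{J}\top\wedge d_i&\to\bot
   &&\text{for } J=[j2^i..(j+1)2^i) \text{ with } j<2^{L-i}\text{ even, and for }
   J=[2^L..\omega).
\end{align*}
For each $i$, these intervals partition $\mathbb{N}$. Hence a trace is a model
of $\Delta$ iff $d_i$ has value $2$ at the steps $k$ where $\delta(k)<2^L$ and
bit $i$ of $\delta(k)$ is $1$, and value $0$ at all other steps. The program
has at most $2L+2^{L+1}=O(N+1)$ rules, and $L\le\|\varphi\|+1$
by~\eqref{eq:weight}.

\paragraph{Classical Networks.}
Next, we eliminate a single binary metric operator on classical traces.

\begin{definition}[Network]
A \emph{network} with input atoms $u,v$ consists of finitely many fresh atoms,
called \emph{gates}, with a distinguished gate $\out$ and a formula $\gamma_q$
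for each gate $q$. Each $\gamma_q$ is built from $u$, $v$, gates and delay
atoms, without binary metric operators. The \emph{size} of the network is the
total number of symbols in these formulas.

The network \emph{computes} $u\Q_Iv$ if the following holds for every classical
model of $\Delta$ over $u$, $v$ and the delay atoms, finite or infinite. The
model has exactly one classical extension to the gates in which each
$q\leftrightarrow\gamma_q$ holds at all steps, and in this extension $\out$
holds at the same steps as $u\Q_Iv$.
\end{definition}

\begin{lemma}\label{lem:network}
For every $\mathsf{Q}\in\{\mathsf{S},\mathsf{T},\mathsf{U},\mathsf{R}\}$ and
every interval $I$ whose finite endpoints are at most $N$, one can construct a
network of size $O(\wt(I))$ that computes $u\Q_Iv$.
\end{lemma}

For $I=[a..b]$, the network cuts time into blocks of length about $b-a+1$. A
circular buffer holds the first and the last potential witness in each block
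within distance $b$. For~\eqref{ex:elevator}, blocks have length $512$, and the
network keeps a clock of $12$ bits and $8$ cells of $19$ bits each.

\paragraph{Labels.}
Each compound subformula $\mu$ of $\varphi$ gets a fresh label $\ell_\mu$,
while atoms and constants are their own labels. Let $\bar\mu$ be $\mu$ with its
immediate subformulas replaced by their labels. Let $\A_\varphi$ be the set of
atoms in $\varphi$, and let $w$ be fresh. The theory $D$ contains
\begin{equation}\label{eq:w}
 \Box\Big(w\leftrightarrow\blacksquare\Box
 \bigwedge\nolimits_{p\in\A_\varphi}(p\vee\neg p)\Big),
\end{equation}
which gives $w$ the value $2$ if the trace is total on $\A_\varphi$, and the
value $1$ otherwise. If the main connective of $\mu$ is not a binary metric
operator, then $D$ contains $\Box(\ell_\mu\leftrightarrow\bar\mu)$.

Otherwise $\mu=\alpha\Q_I\beta$, and we take the network of
Lemma~\ref{lem:network}. Each gate $q$ gets two fresh copies $q^0$ and $q^1$,
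private to $\mu$. For $c\in\{0,1\}$, let $\gamma_q^c$ result from $\gamma_q$ by
replacing $u,v$ with $\ell_\alpha,\ell_\beta$ and each gate with its copy
number $c$. Then $D$ contains, for all gates $q$,
\begin{equation}\label{eq:copies}
 \Box\big(q^0\leftrightarrow\neg\neg\gamma_q^0\big),\qquad
 \Box\big(q^1\leftrightarrow w\vee(\gamma_q^1)^w\big),\qquad
 \Box\big(\ell_\mu\leftrightarrow\out^0\wedge\out^1\big).
\end{equation}
Copy $0$ runs the network on $\bT$. Copy $1$ runs it on $\bH$ when $w$ has
value $1$. Its gates are all true in $\bT$, so the requirement
$H_k\subseteq T_k$ does not restrict the bits they can hold in $\bH$. When $w$
has value $2$, copy $1$ is not needed, and all its gates get value $2$.

\begin{lemma}\label{lem:labels}
Every trace over $\A$ has exactly one extension to the fresh atoms that is a
model of $\Delta\cup D$. In this extension, $\val(k,\ell_\mu)=\val(k,\mu)$ for
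all subformulas $\mu$ of $\varphi$ and all steps $k$.
\end{lemma}

No binary metric operator is left in $D$, so the known translation
applies~\citep{cabalar10,aguado23,dieguez26}. We use it in the following form,
which Appendix~\ref{app:nonmetric} proves for completeness.

\begin{lemma}\label{lem:tseitin}
Let $\Theta$ be a finite theory without binary metric operators and with $n$
distinct subformulas. There are a program $\eta(\Theta)$ and a set
$\Phi(\Theta)$ of fulfilment rules, with at most $n$ fresh atoms and total size
$O(n)$, such that forgetting the fresh atoms is a bijection from
$\MHT(\eta(\Theta),\lambda)$ to $\MHT(\Theta,\lambda)$ for each finite
$\lambda$, and from $\MHT(\eta(\Theta)\cup\Phi(\Theta),\omega)$ to
$\MHT(\Theta,\omega)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Theta=D\cup\{\ell_\varphi\}$, $\Pi_\varphi=\Delta\cup\eta(\Theta)$ and
$\Phi_\varphi=\Phi(\Theta)$. The program $\Delta$ mentions none of the atoms
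added by Lemma~\ref{lem:tseitin}. So that lemma gives a bijection from the
models of $\Pi_\varphi$, or of $\Pi_\varphi\cup\Phi_\varphi$ if
$\lambda=\omega$, to those of $\Delta\cup\Theta$. By Lemma~\ref{lem:labels},
projection maps the latter bijectively to the models of $\varphi$. This proves
items~1 and~2. By Lemma~\ref{lem:network}, $\Theta$ has $O(\|\varphi\|)$
subformulas. Item~3 follows from Lemma~\ref{lem:tseitin} and the bounds
on~$\Delta$.
\end{proof}

\section{Optimality of the Translation}\label{sec:optimality}

For the lower bounds, we ask much less of a translation than
Theorem~\ref{thm:main} provides. A program $\Pi$ \emph{represents} a formula
$\varphi$ over $\A$ if the strict finite equilibrium models of $\varphi$ are
exactly the projections onto $\A$ of the strict finite equilibrium models of
$\Pi$. This involves no bijection, no context $\Gamma$ and no condition on
non-total models. By Corollary~\ref{cor:strong}, $\Pi_\varphi$
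represents~$\varphi$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $I_1,\dots,I_r$ be intervals, where $r\ge1$. Let $W$ be the sum of their
weights and $N$ their largest finite endpoint. There is a formula $\varphi$
with $|\varphi|=O(r)$, in which intervals occur only on $r$ since-subformulas
with subscripts $I_1,\dots,I_r$, such that every program representing $\varphi$
contains at least $W/16$ atoms and at least $N/2-1$ distinct intervals.
\end{theorem}

For this formula, $N_\varphi=N$ and $W\le\|\varphi\|\le W+O(r)=O(W)$. We obtain
matching bounds.

\begin{corollary}
Among the programs representing the formula of Theorem~\ref{thm:lower}, the
least number of atoms is $\Theta(\|\varphi\|)$ and the least size is
$\Theta(\|\varphi\|+N_\varphi)$, with constants independent of
$I_1,\dots,I_r$.
\end{corollary}

For example, let $n\ge2$ and consider formulas with $O(r)$ subformulas and $r$
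binary metric operators. If the intervals are $[0..n]$, the worst case needs
$\Theta(r\log n)$ atoms and size $\Theta(n+r\log n)$. If they are $[n..n]$,
both quantities are $\Theta(rn)$.

To define $\varphi$, order the intervals so that $N$ is an endpoint of $I_1$.
The atoms are $w,x_1,\dots,x_r$ and those in
$Y=\{y_1,\dots,y_r,\mathit{first},\mathit{last},\mathit{run},\mathit{probe}\}$.
Let
\[
\begin{array}{llll}
 f_j=\top\Si_{I_j}x_j, & \rho_j=\pv(\neg f_j\wedge\pv f_j), & P_j=b+2
   &\text{ if } I_j=[a..b],\\[2pt]
 f_j=(\neg x_j)\Si_{I_j}x_j, & \rho_j=\pv(\neg x_j\wedge\pv f_j), & P_j=a+2
   &\text{ if } I_j=[a..\omega).
\end{array}
\]
The equivalence $x_j\leftrightarrow\rho_j$ acts as a memory that can reproduce
many periodic patterns.

\begin{lemma}\label{lem:patterns}
For each $j$, there is a set $Z_j$ of at least $\max\{2,2^{\wt(I_j)/8}\}$
sequences $z:\mathbb{N}\to\{0,1\}$ of period $P_j$ with the following property.
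On a classical trace with $\tau(i)=i$ for all $i$, if $k\ge P_j$ and $x_j$
agrees with $z\in Z_j$ on $[k-P_j..k)$, then $\rho_j$ holds at $k$ iff
$z(k)=1$.
\end{lemma}

Let $\mathit{eq}=\bigwedge_j(x_j\leftrightarrow y_j)$ and
$\mathit{match}=\mathit{first}\wedge(\mathit{last}\R\mathit{eq})$, and define
\begin{align*}
 \theta_1&=\Box\big(\mathit{run}\to\textstyle\bigwedge_j(x_j\leftrightarrow\rho_j)\big)
   \wedge\Diamond(\mathit{match}\wedge\nx\Diamond\mathit{match}),\\
 \theta_2&=\Box\mathit{eq}\wedge\Diamond(\mathit{probe}\wedge f_1),\\
 \varphi&=\Box\textstyle\bigwedge_{y\in Y}(y\vee\neg y)\;\wedge\;
   \big(\Diamond w\to\Box(w\wedge\bigwedge_jx_j)\big)\;\wedge\;
   \big(w\vee(\theta_1\vee\theta_2)^w\big).
\end{align*}
This formula has the required shape, its intervals being those of
$f_1^w,\dots,f_r^w$. For a classical trace $\bV$ over $Y$, let $\bV^+$ be the
total trace obtained by adding $w,x_1,\dots,x_r$ to every state.

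\begin{lemma}\label{lem:saturation}
$\bV^+$ is an equilibrium model of $\varphi$ iff no classical extension of
$\bV$ to $x_1,\dots,x_r$ is a model of $\theta_1\vee\theta_2$.
\end{lemma}

The last lemma limits the information that a program carries from one step to
the next. It is a finite-trace form of the complementation step in the automata
of \citet{cabalar11}. Consider finite traces with $\tau(k)=k$, and identify
total ones with their sequences of states. The \emph{signature} of a nonempty
sequence $\bT$ for a program $\Pi$ has two components. The first is the last
state of $\bT$. The second is the set of last states of those $\bH\ne\bT$ for
which $\langle\bH,\bT\rangle$ satisfies the initial and dynamic rules of $\Pi$.

\begin{lemma}\label{lem:splice}
Let the concatenations $\bT_1\bT_2$ and $\bT_1'\bT_2'$ be equilibrium models of
$\Pi$, where all four parts are finite and nonempty. If $\bT_1$ and $\bT_1'$
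have the same signature, then $\bT_1\bT_2'$ is an equilibrium model of $\Pi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Pi$ represent $\varphi$, and let $n$ atoms occur in $\Pi$. All other
atoms are false in its equilibrium models. By Lemma~\ref{lem:saturation},
$\bV^+$ is an equilibrium model of $\varphi$ when $\bV$ is a single empty
state. Hence $n\ge1$.

\emph{Atoms.} Let $P=\prod_jP_j$, $Z=\prod_jZ_j$ and $K=|Z|$, so that
$K\ge\max\{2,2^{W/8}\}$. The \emph{segment} of $z=(z_1,\dots,z_r)\in Z$
consists of $P$ states. In it, $y_j$ holds at position $i$ iff $z_j(i)=1$,
$\mathit{first}$ holds only at position $0$, and $\mathit{last}$ holds only at
position $P-1$. For nonempty $S,S'\subseteq Z$, the trace $\bV(S,S')$ lists the
segments of the members of $S$ and then those of the members of $S'$, each set
in a fixed order. We let $\tau(k)=k$, make $\mathit{run}$ true exactly from
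step $P$ on, and make $\mathit{probe}$ false. The first $|S|P$ states depend
only on $S$, and the remaining ones only on $S'$. We claim that
\begin{equation}\label{eq:disjoint}
 \bV(S,S')^+\text{ is an equilibrium model of }\varphi
 \quad\text{iff}\quad S\cap S'=\emptyset .
\end{equation}
If $z\in S\cap S'$, let each $x_j$ follow $z_j$. This satisfies $\theta_1$ by
Lemma~\ref{lem:patterns}. Conversely, suppose that some extension satisfies
$\theta_1\vee\theta_2$. As $\mathit{probe}$ is false, it satisfies $\theta_1$.
So $\mathit{eq}$ holds throughout two different segments, say one of $z$ and a
later one of $z'$. By Lemma~\ref{lem:patterns} and induction on the step, each
$x_j$ agrees with $z_j$ from the beginning of the earlier segment on. Hence
$z=z'$. Neither list has repetitions, so $z\in S\cap S'$.
Now~\eqref{eq:disjoint} follows from Lemma~\ref{lem:saturation}.

For each $S$ with $\emptyset\ne S\subsetneq Z$, choose an equilibrium model of
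$\Pi$ that projects to $\bV(S,Z\setminus S)^+$, and take the signature of its
first $|S|P$ states. Suppose that $S$ and $S'$ get the same signature. By
Lemma~\ref{lem:splice}, both $\bV(S,Z\setminus S')^+$ and
$\bV(S',Z\setminus S)^+$ are then equilibrium models of $\varphi$, so $S=S'$
by~\eqref{eq:disjoint}. There are at most $2^n2^{2^n}$ signatures, and thus
\[
 2^{K-1}\le2^K-2\le2^{n+2^n}.
\]
It follows that $K\le n+1+2^n\le2^{n+1}$. Therefore $2n\ge n+1\ge W/8$.

\emph{Intervals.} Assume $N\ge3$, as there is nothing to prove otherwise.
Choose $\nu\in\{N-1,N\}$ such that $I_1$ contains exactly one of $\nu$ and
$\nu+1$. Let $\bV$ have the three states $\{y_1\}$, $\emptyset$,
$\{\mathit{probe}\}$. No extension of $\bV$ satisfies $\theta_1$, and some
extension satisfies $\theta_2$ iff $\tau(2)\in I_1$. So $\bV^+$ is an
equilibrium model of $\varphi$ iff $\tau(2)\notin I_1$.

For $d\in[1..\nu)$, consider the strict timing functions with delays
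$(d,\nu-d)$ and $(d+1,\nu-d)$. Exactly one of them makes $\bV^+$ an equilibrium
model of $\varphi$. Some interval of $\Pi$ must therefore contain exactly one
of $d$ and $d+1$. Otherwise, the same pairs $\langle\bH,\bT\rangle$ would
satisfy $\Pi$ under both timing functions, and the same ones would be in
equilibrium. An interval separates at most two pairs $\{d,d+1\}$. So $\Pi$
contains at least $(\nu-1)/2\ge N/2-1$ distinct intervals.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that metric temporal logic programs are a normal form for all
metric formulas on finite traces, strict or not. This answers the question of
\citet{dieguez26} on arbitrary intervals. With fulfilment rules, they are also
a normal form on infinite traces. The number of atoms and the size of our
reduction are optimal for this format in the worst case, up to constant
factors.

The additive term $N$ arises only from the program $\Delta$. A solver that
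supplied delays in binary would avoid it. As in the earlier reduction, some
rule heads refer to the previous state. We have not implemented the
translation or optimised its constant factors, and plain unfolding may well be
smaller when the endpoints are small.

\appendix

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:three}}

\begin{proof}[Proof of Lemma~\ref{lem:classical}]
Both items follow by structural induction, because all clauses of
Definition~\ref{def:sat} other than implication are the classical ones. For the
implication case of item~2, note that $\alpha^w\to(\beta^w\vee w)$ holds at $k$
iff $\val(k,\alpha^w)\le\max\{\val(k,\beta^w),1\}$. This says that
$\val(k,\alpha^w)=2$ implies $\val(k,\beta^w)=2$. By induction, it is
equivalent to $\bH,k\cm\alpha\to\beta$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:translation}}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
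All traces in this proof are classical. We may feed a network with new gates
defined by formulas in $u$ and $v$, and we may negate its output. Both
operations preserve the existence and uniqueness of the extension. Let
\[
 \mathit{adv}=\Diamond\nx_{[1..\omega)}\top .
\]
This formula holds at $k$ iff $\tau(j)>\tau(k)$ for some step $j$.

\medskip\noindent\emph{Step 1: reduction to bounded since and until.}
Classically, $u\Tr_Iv$ is equivalent to $\neg(\neg u\Si_I\neg v)$, and $u\R_Iv$
to $\neg(\neg u\U_I\neg v)$. For $I=[0..\omega)$, a single gate suffices. For
$a\ge1$, we claim that
\begin{align}
 u\Si_{[a..\omega)}v&\equiv
   \blacksquare_{[0..a-1]}\big(u\wedge\pv(u\Si v)\big),\label{eq:unb-since}\\
 u\U_{[a..\omega)}v&\equiv
   \Box_{[0..a-1]}\big(u\wedge\mathit{adv}\wedge\nx(u\U v)\big).
   \label{eq:unb-until}
\end{align}
For~\eqref{eq:unb-until} at step $k$, let $G$ be the set of steps $i\ge k$ with
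$\tau(i)-\tau(k)<a$. If $j$ witnesses the left side, then each $i\in G$
satisfies $\tau(i)<\tau(j)$ and so $i<j$. Hence all three conjuncts hold at
$i$. Conversely, assume the right side. Then $G$ is finite, since otherwise
$\tau$ would be eventually constant and $\mathit{adv}$ would fail in $G$. So
$G=[k..i]$ for some $i$. As $u$ holds on $G$, any witness of $u\U v$ at $i+1$
witnesses the left side. The proof of~\eqref{eq:unb-since} is the mirror image,
where finiteness is automatic.

Since $\wt([0..a-1])\le\wt([a..\omega))$, it remains to treat $\Si_I$ and
$\U_I$ for $I=[a..b]$.

\medskip\noindent\emph{Step 2: a common recurrence.}
For since, let $\varepsilon=1$, $k'=k-1$, $u'=u$ and $v'=v$. For until, let
$\varepsilon=-1$, $k'=k+1$, and introduce gates for
\[
 u'=u\wedge\mathit{adv},\qquad v'=v\vee(\neg\mathit{adv}\wedge(u\U v)).
\]
We check that $u\U_Iv\equiv u'\U_Iv'$. Let $j$ witness the left side at $k$. If
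$\mathit{adv}$ holds throughout $[k..j)$, then $j$ witnesses the right side.
Otherwise, the first step of $[k..j)$ where $\mathit{adv}$ fails has time
$\tau(j)$, and that step is a witness. Conversely, let $j$ witness the right
side. Either $v$ holds at $j$, or $u\U v$ holds at $j$ with a witness of time
$\tau(j)$. In both cases the left side holds.

From now on we treat both operators together. Define the integer
\[
 t(k)=\varepsilon\sum_{i\le k}\min\{\delta(i),b+1\}.
\]
Then $0\le t(k)-t(k')\le b+1$ whenever step $k'$ exists. For since, call $j$ a
\emph{candidate} at $k$ if $j\le k$, $v'$ holds at $j$ and $u'$ holds
throughout $(j..k]$. For until, require instead $j\ge k$, $v'$ at $j$ and $u'$
throughout $[k..j)$. Let $E(k)=\{t(j)\mid j\text{ is a candidate at }k\}$.

For a candidate $j$, we have $t(k)-t(j)\ge0$. The numbers $t(k)-t(j)$ and
$|\tau(k)-\tau(j)|$ are either equal or both greater than $b$. Hence
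\begin{equation}\label{eq:window}
 u\Q_Iv\text{ holds at }k\quad\text{iff}\quad
 E(k)\cap[t(k)-b..t(k)-a]\ne\emptyset .
\end{equation}
By the definition of candidates, $E(k)$ arises as follows. Start from $E(k')$
if $k'$ exists and $u'$ holds at $k$, and from $\emptyset$ otherwise. Then add
$t(k)$ if $v'$ holds at $k$.

\medskip\noindent\emph{Step 3: the registers.}
Let $h=b-a+1$, and let $B$ be the power of two with $B\le h<2B$. Let $C$ be the
least power of two greater than $\lceil(b+1)/B\rceil$, so that
$C\le8(b+1)/h$. For $n\in\mathbb{Z}$, \emph{block} $n$ is $[nB..(n+1)B)$. An
integer $x$ lies in block $\blk(x)=\lfloor x/B\rfloor$, at \emph{offset}
$x\bmod B$. We define groups of gates, called registers, with the following
intended values.

The \emph{clock} holds $t(k)\bmod BC$ in binary. Its low bits give the offset
$o(k)$ of $t(k)$, and its high bits give $s(k)=\blk(t(k))\bmod C$. It is
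defined as its previous value plus $\varepsilon\min\{\delta(k),b+1\}$, modulo
$BC$. The previous value is read with $\pv$, which yields $0$ at step $0$. The
minimum is $b+1$ if $\pv_{[b+1..\omega)}\top$ holds. Otherwise it is given by
the delay atoms, because $b<2^L$.

There are $C$ \emph{cells}. For $i<C$, let $n_i(k)$ be the greatest
$n\le\blk(t(k))$ with $n\equiv i\pmod C$. At step $k$, cell $i$ describes the
elements of $E(k)$ in block $n_i(k)$. If there are none, all its bits are $0$
and we call it \emph{empty}. Otherwise it holds a flag $1$ and the least and
greatest offsets of these elements. So a cell has $1+2\log_2B$ bits.

Say that cell $i$ \emph{expires} at $k$ if $k'$ exists and
$n_i(k)\ne n_i(k')$. This happens iff $i$ is congruent modulo $C$ to a member
of $(\blk(t(k'))..\blk(t(k))]$. That range has at most
$\lceil(b+1)/B\rceil<C$ members. So, when $k'$ exists, cell $i$ expires iff an
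odd number of the conditions
\begin{equation}\label{eq:expire}
 i\le s(k),\qquad i\le s(k'),\qquad s(k)<s(k')
\end{equation}
hold. Cell $i$ at step $k$ is defined in two stages.
\begin{enumerate}
\item Start from the empty value if $u'$ fails at $k$ or the cell expires at
 $k$. Otherwise, start from the value of cell $i$ at $k'$.
\item If $v'$ holds at $k$ and $i=s(k)$, set the greatest offset to $o(k)$. If
 moreover the flag is $0$, set it to $1$ and set the least offset to $o(k)$.
\end{enumerate}
Registers at $k'$ are read with $\pv$ or $\nx$. If $k'$ does not exist, this
yields the empty value, so the outcome of the test~\eqref{eq:expire} does not
matter.

The intended values satisfy these definitions, by the recurrence for $E(k)$.
Indeed, a cell that does not expire describes the same block at $k$ and at
$k'$. A cell that expires describes a block lying entirely above $t(k')$, and
such a block contains no element of $E(k')$. Finally, $t(k)$ lies in the block
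of cell $s(k)$ and is an upper bound of $E(k)$.

\medskip\noindent\emph{Step 4: the output.}
Let $t(k)-b$ lie in block $m_1$ at offset $o_1$, and let $t(k)-a$ lie in block
$m_2$ at offset $o_2$. The window in~\eqref{eq:window} has $h$ elements, where
$B\le h<2B$. It is therefore the union of three sets: the part of block $m_1$
from offset $o_1$ on, the part of block $m_2$ up to offset $o_2$, and, if
$o_1+h>2B$, the whole of block $m_1+1$. This includes the case $m_1=m_2$, where
the window is exactly one block. Since
$\blk(t(k))-C<m_1\le m_2\le\blk(t(k))$, all these blocks are described by
cells. We define $\out$ as the disjunction of the following conditions, with
cell numbers taken modulo $C$:
\begin{itemize}
\item cell $m_1$ has flag $1$, and its greatest offset is at least $o_1$;
\item cell $m_2$ has flag $1$, and its least offset is at most $o_2$;
\item $o_1+h>2B$, and cell $m_1+1$ has flag $1$.
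\end{itemize}
By~\eqref{eq:window}, this gives the value of $u\Q_Iv$ when the registers have
their intended values. The cell numbers and offsets are obtained by adding
constants to the clock, modulo $BC$.

\medskip\noindent\emph{Step 5: size.}
We implement Steps~3 and~4 by acyclic Boolean circuits. Each node becomes a
gate with a defining formula of constant size. The arithmetic on the clock
needs a constant number of adders, comparators and two-way selectors, of size
$O(\log_2BC)$ each. For a number $s$ with $\log_2C$ bits, a decoding tree
computes all $C$ tests $i=s$ with $O(C)$ nodes. A chain of $C$ disjunctions
then gives all tests $i\le s$. With these tests and~\eqref{eq:expire}, each
cell is updated by $O(1+\log_2B)$ nodes. Each of the three cells in Step~4 is
selected by $O(C(1+\log_2B))$ nodes. The total size is
\[
 O\big(C(1+\log_2B)\big)=O\Big(\frac{b+1}{h}\log_2(h+1)\Big)=O(\wt(I)).
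\]

\medskip\noindent\emph{Step 6: uniqueness.}
The intended values give one extension. All other gates are determined by the
inputs and the registers, so it suffices to show that the registers are
determined. The clock is determined by forward induction on $k$. So are the
cells in the case of since. For until on a finite trace, the cells are
determined by backward induction.

Consider until on an infinite trace. Cell $i$ at step $k$ is a function of
$u'$, $v'$, the clock and cell $i$ at step $k+1$. It does not depend on the
last of these if $u'$ fails at $k$ or the cell expires at $k$. There are
infinitely many such $k$. Indeed, if $\tau$ is bounded, then $\mathit{adv}$,
and hence $u'$, is false from some step on. If $\tau$ is unbounded, then $t(k)$
and $n_i(k)$ tend to $-\infty$, so the cell expires infinitely often. Backward
induction from these steps determines the cell at every step.
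\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
We treat the delay atoms first, then $w$, and then the subformulas of $\varphi$
from the inside out. The formulas of each stage mention only the atoms of that
stage and earlier ones. We show that each stage has exactly one solution.

For the delay atoms, this was observed after the definition of $\Delta$. Their
values are $0$ or $2$, so both $\bH$ and $\bT$ are classical models of
$\Delta$. The formula $p\vee\neg p$ has value $1$ where $p$ has value $1$, and
value $2$ elsewhere. The prefix $\blacksquare\Box$ takes the minimum over all
steps. So~\eqref{eq:w} says that $w$ has constant value $2$ if the trace is
total on $\A_\varphi$, and constant value $1$ otherwise.

Let $\mu$ be a compound subformula. By induction, $\bar\mu$ and $\mu$ have the
same values. This settles the case where $D$ contains
$\Box(\ell_\mu\leftrightarrow\bar\mu)$. Otherwise
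$\bar\mu=\ell_\alpha\Q_I\ell_\beta$, and we consider~\eqref{eq:copies}.

The formulas for copy $0$ say that each $q^0$ has only the values $0$ and $2$,
and that $q^0\in T_k$ iff $\bT,k\cm\gamma_q^0$. By Lemma~\ref{lem:network},
they have exactly one solution. In it, $\out^0$ has value $2$ at $k$ if
$\bT,k\cm\bar\mu$, and value $0$ otherwise. For copy $1$, there are two cases.
\begin{itemize}
\item Suppose that $w$ has value $2$. The formulas then say that each $q^1$ has
 value $2$ everywhere. The trace is total on $\A_\varphi$, so $\mu$ has only
 the values $0$ and $2$. Hence
 $\val(k,\out^0\wedge\out^1)=\val(k,\out^0)=\val(k,\mu)$.
\item Suppose that $w$ has value $1$. By Lemma~\ref{lem:classical}(2), the
 formulas say that $q^1\in T_k$ for all $k$, and that $q^1\in H_k$ iff
 $\bH,k\cm\gamma_q^1$. By Lemma~\ref{lem:network}, they have exactly one
 solution. In it, $\out^1$ has value $2$ at $k$ if $\bH,k\cm\bar\mu$, and value
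 $1$ otherwise. By Lemma~\ref{lem:classical}(1), $\bH,k\cm\bar\mu$ means
 $\val(k,\bar\mu)=2$. So, when $\val(k,\mu)$ is $0$, $1$ or $2$, the values of
 $(\out^0,\out^1)$ are $(0,1)$, $(2,1)$ or $(2,2)$, respectively. Their minimum
 is $\val(k,\mu)$.
\end{itemize}
In both cases, the last formula of~\eqref{eq:copies} holds iff
$\val(k,\ell_\mu)=\val(k,\mu)$ for all $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Write $\Pi$ for $\Pi_\varphi$, or for $\Pi_\varphi\cup\Phi_\varphi$ if
$\lambda=\omega$. Since $\Gamma$ is over $\A$, projection is a bijection from
$\MHT(\Pi\cup\Gamma,\lambda)$ to $\MHT(\{\varphi\}\cup\Gamma,\lambda)$. Let
$(\langle\bH',\bT'\rangle,\tau)$ be the model that projects to
$(\langle\bH,\bT\rangle,\tau)$. By persistence,
$(\langle\bT',\bT'\rangle,\tau)$ is the model that projects to
$(\langle\bT,\bT\rangle,\tau)$. Hence total models correspond to total models,
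and $\bT'$ depends only on $\bT$ and $\tau$. Projection therefore maps the
models with components $\bT'$ and $\tau$ bijectively to those with components
$\bT$ and $\tau$. A total model is in equilibrium iff it is the only member of
this set, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fulfilment}]
Suppose that $\Pi$ is such a program, with $n$ atoms. It has an infinite model
with $\tau(k)=k$ in which $p$ has value $0$ at all steps up to $3^n$. Two steps
$i<j\le3^n$ give the same values to all atoms of $\Pi$. Keep the steps before
$i$, and then repeat the steps $[i..j)$ forever, with unit delays. The initial
and dynamic rules still hold, and the final rules hold vacuously. We obtain a
model of $\Pi$ whose projection does not satisfy $\Diamond p$, a contradiction.
\end{proof}

\subsection{Proofs of Section~\ref{sec:optimality}}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
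We drop the index $j$, and call a position with value $1$ a \emph{pulse}.

Let $I=[a..b]$, so that $P=b+2$, and put $g=b-a+2$. Then $2\le g\le P$. The
formula $f$ holds at $k-2$ iff $x$ has a pulse in $[k-P..k-P+g-2]$. It holds at
$k-1$ iff $x$ has a pulse in $[k-P+1..k-P+g-1]$. Both ranges lie in $[k-P..k)$.
So $\rho$ holds at $k$ iff $x$ has a pulse at $k-P$ and none at the next $g-1$
positions. If the pulses of $z$ are at distance at least $g$ from each other,
this is equivalent to $z(k-P)=1$, and hence to $z(k)=1$.

Let $q=\max\{1,\lfloor P/(2g)\rfloor\}$. Let $Z$ consist of the sequences of
period $P$ that have exactly one pulse in each range $[2gi..2gi+g)$ with $i<q$,
and no other pulse in $[0..P)$. If $2gq\le P$, consecutive pulses are more than
$g$ apart. Otherwise $q=1$, and they are $P\ge g$ apart. We have
$|Z|=g^q\ge2$. Since $q\ge P/(4g)$,
\[
 \wt(I)=\frac{P-1}{g-1}\log_2g\le\frac{2P}{g}\log_2g\le8\log_2|Z| .
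\]

Now let $I=[a..\omega)$, so that $P=a+2$. Let $Z$ consist of the
$P=2^{\wt(I)}$ sequences with exactly one pulse per period. The formula $\rho$
holds at $k$ iff $x$ has a pulse before $k$ and the latest one is at a position
at most $k-P$. By assumption, $x$ has exactly one pulse in $[k-P..k)$. So
$\rho$ holds at $k$ iff that pulse is at $k-P$, that is, iff $z(k)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saturation}]
The total trace $\bV^+$ is a model of $\varphi$. Consider the traces
$\langle\bH,\bV^+\rangle$ with the same timing. The first conjunct of $\varphi$
holds iff $\bH$ agrees with $\bV$ on $Y$, which we now assume. If $w\in H_k$
for some $k$, then the second conjunct forces $\bH=\bV^+$. Otherwise, $w$ has
value $1$ everywhere. The second conjunct then holds for every choice of the
$x_j$ in $\bH$, since both sides of the implication have value $1$. By
Lemma~\ref{lem:classical}(2), the third conjunct holds iff
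$\bH,0\cm\theta_1\vee\theta_2$. So the non-total models
$\langle\bH,\bV^+\rangle$ of $\varphi$ correspond exactly to the extensions of
$\bV$ that satisfy $\theta_1\vee\theta_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
A trace split into two nonempty parts is a model of $\Pi$ iff the first part
satisfies the initial and dynamic rules, and the dynamic and final rules hold
at the steps of the second part. The latter condition depends on the first part
only through its last pair $\langle H_k,T_k\rangle$. Since $\bT_1$ and $\bT_1'$
end in the same state, $\bT_1\bT_2'$ is a total model of $\Pi$.

Suppose that $\langle\bH_1\bH_2,\bT_1\bT_2'\rangle$ is a non-total model, where
$\bH_1$ has the length of $\bT_1$. If $\bH_1=\bT_1$, then $\bH_2\ne\bT_2'$, and
we put $\bH_1'=\bT_1'$. Otherwise, equality of signatures gives some
$\bH_1'\ne\bT_1'$ that ends in the same state as $\bH_1$ and for which
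$\langle\bH_1',\bT_1'\rangle$ satisfies the initial and dynamic rules. In both
cases, $\langle\bH_1'\bH_2,\bT_1'\bT_2'\rangle$ is a non-total model of $\Pi$.
This contradicts the assumption that $\bT_1'\bT_2'$ is in equilibrium.
\end{proof}

\section{Translation of the Remaining Connectives}\label{app:nonmetric}

Table~\ref{tbl:rules} adapts the rules of \citet{cabalar10}, \citet{aguado23}
and \citet{dieguez26}. In each row, $\ell$ labels $\mu$, while $u$ and $v$
label $\alpha$ and $\beta$. An implication marked ``always'' is used both as an
initial and as a dynamic rule. An equivalence $e\leftrightarrow f$ stands for
two implications. An equivalence $e\leftrightarrow f\vee(g\wedge h)$ stands for
\[
 e\to f\vee g,\qquad e\to f\vee h,\qquad f\to e,\qquad g\wedge h\to e,
\]
and $e\leftrightarrow f\wedge(g\vee h)$ stands for
\[
 e\to f,\qquad e\to g\vee h,\qquad f\wedge g\to e,\qquad f\wedge h\to e .
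\]

\begin{table}[ht]
\centering\small
\caption{Rules for connectives other than binary metric operators.}
\label{tbl:rules}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
$\mu$ & rules\\\hline
$\bot$ & always: $\ell\to\bot$\\
$\top$ & always: $\top\to\ell$\\
$\alpha\wedge\beta$ & always: $\ell\to u$, \ $\ell\to v$, \ $u\wedge v\to\ell$\\
$\alpha\vee\beta$ & always: $u\to\ell$, \ $v\to\ell$, \ $\ell\to u\vee v$\\
$\alpha\to\beta$ & always: $\ell\wedge u\to v$, \ $\neg u\to\ell$, \
  $v\to\ell$, \ $\top\to u\vee\neg v\vee\ell$\\
$\pv_I\alpha$ & initial: $\ell\to\bot$; \ dynamic: $\ell\leftrightarrow\pv_Iu$\\
$\nx_I\alpha$ & final: $\ell\to\bot$; \ dynamic: $\pv\ell\to u$, \
  $\pv\ell\to\pv_I\top$, \ $u\wedge\pv_I\top\to\pv\ell$\\
$\alpha\Si\beta$ & initial: $\ell\leftrightarrow v$; \ dynamic:
  $\ell\leftrightarrow v\vee(u\wedge\pv\ell)$\\
$\alpha\Tr\beta$ & initial: $\ell\leftrightarrow v$; \ dynamic:
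  $\ell\leftrightarrow v\wedge(u\vee\pv\ell)$\\
$\alpha\U\beta$ & final: $\ell\leftrightarrow v$; \ dynamic:
  $\pv\ell\leftrightarrow\pv v\vee(\pv u\wedge\ell)$; \ fulfilment:
  $\Box(\ell\to\Diamond v)$\\
$\alpha\R\beta$ & final: $\ell\leftrightarrow v$; \ dynamic:
  $\pv\ell\leftrightarrow\pv v\wedge(\pv u\vee\ell)$; \ fulfilment:
  $\Box(\Box v\to\ell)$\\\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of Lemma~\ref{lem:tseitin}]
Atoms are their own labels, and every other subformula of $\Theta$ gets a fresh
label. The program $\eta(\Theta)$ contains the initial, dynamic and final rules
of Table~\ref{tbl:rules} for all subformulas. It also contains the labels of
the members of $\Theta$ as initial facts. The set $\Phi(\Theta)$ contains the
fulfilment rules. The size bounds are clear.

We show that the rules of a row hold iff, at every step, $\ell$ has the value
of the main connective applied to $u$ and $v$. Fulfilment rules are included
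only when $\lambda=\omega$. By induction, every trace then has exactly one
extension that satisfies all rows, and each label has the value of its formula.
The facts hold in this extension iff the trace is a model of $\Theta$.

The rows for constants, $\wedge$ and $\vee$ are immediate. For implication, the
first rule says that the value of $\ell$ is at most that of $u\to v$. The other
three say that $\ell$ has value $2$ if $u$ has value $0$, that its value is at
least that of $v$, and that it has value $2$ if $u$ has value at most $1$ and
$v$ has value at least $1$. Together, these three say that the value of $\ell$
is at least that of $u\to v$.

In the temporal rows, neither side of any implication contains an implication.
By Lemma~\ref{lem:classical}(1), the rules hold iff they hold classically in
both $\bH$ and $\bT$. By the same lemma, $\ell$ has the required value iff it
agrees classically with the operator in both $\bH$ and $\bT$. So it suffices to
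consider classical traces. The rows for $\pv_I$ and $\nx_I$ restate their
satisfaction clauses. For $\Si$ and $\Tr$, the operator satisfies the stated
recurrence, whose solution is unique by forward induction. The same holds for
$\U$ and $\R$ on finite traces, by backward induction.

On an infinite trace, $u\U v$ satisfies both the recurrence and the fulfilment
rule. Conversely, let $\ell$ satisfy both. If $u\U v$ holds at $k$, backward
induction from its witness shows that $\ell$ holds at $k$. If $\ell$ holds at
$k$, the fulfilment rule gives a first step $j\ge k$ at which $v$ holds. The
recurrence then forces $u$ throughout $[k..j)$, so $u\U v$ holds at $k$. The
case of $\R$ follows by applying this argument to the classical complements of
$\ell$, $u$ and $v$.
\end{proof}

\end{document}
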